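# Retraining and Low Welfare on Arbitrary Networks: Two Sharp Spectral Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecast of collective action changes the action it forecasts, and retraining it for accuracy can destroy cooperation. Góis et al. (2025) proved this for a collective risk dilemma on the complete graph, and observed it in simulations on scale-free networks. We extend their theorem to every graph. Up to constant factors, we determine the largest probability that cooperation survives and the largest expected welfare gain, in terms of the population size $N$, the minimum degree $\delta$ and the second eigenvalue $\lambda_2$. Let $T$ be the fraction of cooperators a group needs. If $\lambda_2<T$, cooperation dies out with probability $1-\mathcal O(1/\delta)$. If $\lambda_2<2T$, the expected fraction of agents who ever cooperate or succeed is $\mathcal O(1/\delta)$. Neither bound depends on $N$, and each can fail when its condition becomes an equality. We also prove extinction with probability $1-\mathcal O(1/N)$ on Barabási–Albert networks of large constant average degree. The upper bounds allow trust to vary over time.

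## 1 INTRODUCTION

Performative prediction (Perdomo et al., 2020) concerns forecasts that alter their own targets. Its basic algorithm, repeated risk minimization (RRM), fits each new model to the behaviour induced by the previous one. When the predicted agents depend on one another, several forecasts can be self-fulfilling, and they can differ widely in welfare. It then matters which of them retraining selects.

Góis et al. (2025) posed this question for a collective risk dilemma played on a graph. Their main theorem treats the complete graph on $N$ agents. From a random first prediction, RRM induces universal defection from the second round onwards with probability $1-\mathcal O(1/N)$. The proof reduces the state to the number of cooperators, a reduction that is unavailable on a general network. For other topologies their evidence of this collapse is experimental, and we know of no later theorem that covers them.

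Two difficulties arise on a network. A large population contains some groups that start exactly at their threshold, so some cooperation does occur. Best responses are also not monotone, so this cooperation may cycle or travel through the graph indefinitely. Our contributions are the following:

- We bound the probability that cooperation survives on any graph. The bound gives the rate $\mathcal O(1/N)$ of Góis et al. on every graph of linear minimum degree.
- We give bounds independent of $N$ under the conditions $\lambda_2<T$ and $\lambda_2<2T$. When $T>1/2$, every graph satisfies the second.
- We show that both conditions are sharp and that all three rates are optimal. In particular, for $T\le 1/2$ there are graphs of arbitrarily large minimum degree on which RRM sustains a constant welfare gain.
- We prove convergence to universal defection on scale-free networks of large constant average degree.

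## 2 A MODEL FOR PREDICTION ON NETWORKS

We use the game of Góis et al. (2025), which builds on Milinski et al. (2008). Let $\mathcal G=(V,E)$ be a simple graph on $N$ agents, none of them isolated. Agent $i$ has neighbours $\mathcal N(i)$ and degree $d_i$, and its group is $\mathcal N(i)\cup\{i\}$. In each round it cooperates ($y_i=1$) or defects ($y_i=0$). Fix a threshold $T\in(0,1)$ and put
$$T_i=\lceil T(d_i+1)\rceil-1,\qquad\text{so that}\qquad |T_i-Td_i|<1. \tag{1}$$
Agent $i$ *succeeds* if its group contains more than $T_i$ cooperators.

**Definition 2.1.** (Payoff and welfare gain) Given an endowment $B>0$, a cost $c$ and a risk $r$ with $0<c<r\le1$, agent $i$ receives
$$B\big(1-r+r\,\mathbb 1[i\text{ succeeds}]-c\,y_i\big).$$
Suppose $k_t$ agents cooperate and $s_t$ agents succeed in round $t$. The gain in welfare over universal defection, per agent and in units of $B$, is
$$w_t=(r s_t-c k_t)/N .$$

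### 2.1 Agent Model

Before round $t$ a predictor announces cooperation probabilities $\hat{\boldsymbol y}_t\in[0,1]^V$. Agent $i$ also has internal expectations $\boldsymbol\alpha_i$ and a trust level $\tau_{t-1,i}\in[0,1]$. Write $g(T_i\mid\cdot)$ for the probability that exactly $T_i$ neighbours of $i$ cooperate, when they act independently with the given probabilities. Cooperating pays only in that event. The best response (Góis et al., 2025, §2.1) is therefore to cooperate if and only if
$$\tau_{t-1,i}\,g(T_i\mid\hat{\boldsymbol y}_t)+(1-\tau_{t-1,i})\,g(T_i\mid\boldsymbol\alpha_i)>c/r. \tag{2}$$

### 2.2 Predictor Model

As in the complete-graph theorem, we draw $\theta\sim\mathrm{Beta}(\beta_1,\beta_2)$ and then draw the entries of $\hat{\boldsymbol y}_1\in\{0,1\}^V$ independently from $\mathrm{Bernoulli}(\theta)$. RRM predicts the last observed actions: $\hat{\boldsymbol y}_{t+1}=\boldsymbol y_t$.

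We call RRM with $\tau\equiv1$ the *standard setting*. There, $i$ cooperates if and only if exactly $T_i$ of its neighbours are predicted to. The trajectory is eventually periodic, so the long-run gain $W=\lim_{R\to\infty}R^{-1}\sum_{t\le R}w_t$ exists. Our lower bounds hold in the standard setting. Our upper bounds need less.

**Assumption 2.2.** (No unprompted cooperation)

a) For all $t$ and $i$, $(1-\tau_{t,i})\,g(T_i\mid\boldsymbol\alpha_i)\le c/r$.

b) For $t\ge2$, $\hat y_{t,j}=0$ whenever $j$ has not cooperated in any earlier round.

Part a) holds under full trust. If agents would defect without a predictor, it holds for every evolution of trust, including Bayesian updating. Part b) holds for RRM and for any weighted average of past actions.

## 3 MODEL DYNAMICS

Let $\mathbf A$ be the adjacency matrix and $\mathbf D$ the diagonal matrix of degrees. Let $\lambda_2\le1$ be the second largest eigenvalue of $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$, counted with multiplicity. Define
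$$\Psi(N,\delta)=\min\left\{\frac{N}{\delta^2},\ \sqrt{\frac{\log(2+N/\delta^{3/2})}{\delta}},\ 1\right\}.$$
This function is nondecreasing in $N$, and is at least $1/(2\delta)$ when $N\ge\delta\ge1$. The letters $C$ and $\kappa$ denote positive constants that depend only on $T,\beta_1,\beta_2$ and may change from line to line.

### 3.1 Convergence to Low Welfare

**Theorem 3.1.** (Convergence to low welfare on any graph) Let $\mathcal G$ have $N$ agents and minimum degree at least $\delta\ge1$. Let Assumption 2.2 hold, and let $0<\varepsilon\le T$.

1. With no further condition,
$$\mathbb P(k_t=0\ \ \forall t\ge2)\ge1-C\,\Psi(N,\delta).$$
2. If $\lambda_2\le2T-\varepsilon$, then
$$\mathbb E\sum_i d_i\,\mathbb 1[i\text{ cooperates or succeeds in some round}]\le CN/\varepsilon^2 .$$
Hence the expected fraction of such agents and $\mathbb E\sup_t|w_t|$ are both at most $C/(\varepsilon^2\delta)$.
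3. If $\lambda_2\le T-\varepsilon$ and the predictor uses RRM, then
$$\mathbb P\big(k_t=0\ \ \forall t>1+\tfrac2\varepsilon\log N\big)\ge1-\frac{C}{\varepsilon\delta}.$$

(proof in Appendix B)

Taking $\delta=N-1$ in part 1 recovers the probability bound of Góis et al. The same rate holds whenever $\delta=\Omega(N)$, and the failure probability vanishes whenever $\delta/\log N\to\infty$. Parts 2 and 3 apply however large $N$ is compared with $\delta$, and they put no limit on the maximum degree.

The idea behind part 2 is as follows. Agent $i$ cooperates in the first round with probability $\mathcal O(1/d_i)$, so the first cooperators touch only $\mathcal O(N)$ edges in expectation. Every later recruit has about a fraction $T$ of its edges leading to earlier ones. If recruits came to dominate, a fraction of about $2T$ of their edge endpoints would lie on edges inside the recruited set. The condition $\lambda_2<2T$ rules this out for small sets.

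### 3.2 Topologies that Sustain Cooperation

Both spectral conditions are needed. To see this, replace each vertex of a small-degree graph by a block of agents with identical neighbourhoods. Then add a hub adjacent to all blocks, sized so that a block cooperates when exactly one neighbouring block does.

Starting from a perfect matching, cooperation alternates forever between paired blocks. Starting from a cycle, the blocks follow the cellular automaton known as rule 90. For suitable cycle lengths, a single cooperating block then produces a constant density of cooperation.

**Proposition 3.2.** (Sustained cooperation) There are constants $C_0,\delta_0$ such that the following holds in the standard setting for $\delta\ge\delta_0$ and $N\ge C_0\delta$. Both graphs below have at most $N$ agents and minimum degree at least $\delta$.

1. There is a graph with $\lambda_2\le T$ on which $\mathbb P(k_t>0\ \ \forall t)\ge\kappa\Psi(N,\delta)$.
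2. If $T\le1/2$, there is a graph with $\lambda_2\le2T$ on which
$$\mathbb P\Big(W\ge\frac{r-c}{20}\Big)\ge\kappa\Psi(N,\delta),\qquad \mathbb P(W<0)\le\frac CN .$$
For $T=1/2$ this graph is regular, and the first probability tends to $1$ as $N\to\infty$ with $\delta$ fixed.

(proof in Appendix C)

### 3.3 Optimal Rates

**Theorem 3.3.** (Two sharp thresholds) Fix $\lambda\in[0,1]$ and consider the standard setting. Let $\delta$ be a sufficiently large integer and let $N\ge\delta+2$. Take maxima over all graphs with at most $N$ agents, minimum degree at least $\delta$, and $\lambda_2\le\lambda$. Then, with implied constants independent of $N$ and $\delta$:

| | $\lambda<T$ | $T\le\lambda<2T$ | $\lambda\ge2T$ |
|---|---|---|---|
| $\max\mathbb P(k_t>0\ \ \forall t)$ | $\Theta(1/\delta)$ | $\Theta(\Psi(N,\delta))$ | $\Theta(\Psi(N,\delta))$ |
| $\max\mathbb E\,W$ | $\Theta(1/\delta)$ | $\Theta(1/\delta)$ | $\Theta(\Psi(N,\delta))$ |

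(proof in Appendix C.4)

The choice $\lambda=1$ admits every graph. So if $T>1/2$, large groups alone force the expected gain down to $\mathcal O(1/\delta)$. If $T\le1/2$, the largest expected gain tends to zero as $\delta\to\infty$ if and only if $\log N=o(\delta)$.

## 4 SCALE-FREE NETWORKS

Góis et al. report that on scale-free networks the share of time spent below the threshold approaches one as $N$ grows. The minimum degree is constant there, so a bound of order $1/\delta$ does not vanish. A separate argument gives the full rate $\mathcal O(1/N)$.

We use the following simple-graph version of the model of Barabási and Albert (1999). The graph $\mathcal G_{2m+1}$ is the complete graph on $\{1,\dots,2m+1\}$. To form $\mathcal G_{t+1}$, vertex $t+1$ picks $m$ distinct neighbours in $\mathcal G_t$, one after another. Each pick is made among the vertices it has not yet picked, with probability proportional to degree in $\mathcal G_t$.

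**Theorem 4.1.** (Convergence to low welfare on scale-free networks) For every $T\in(0,1)$ there is an $m_0$ such that the following holds for each fixed $m\ge m_0$. Let $\mathcal G=\mathcal G_N$ be independent of $\hat{\boldsymbol y}_1$, let the predictor use RRM, and let Assumption 2.2 hold. Then
$$\mathbb P\big(k_t=0\ \ \forall t>1+\log_2(2mN)\big)\ge1-\mathcal O(1/N).$$
The bound holds conditionally on any $\theta\in[0,1]$, with a constant depending only on $T$ and $m$. (proof in Appendix D)

## 5 RELATED WORK

The closest result is the complete-graph theorem of Góis et al. (2025). The game, the trust model and the initialization are theirs, and we reuse their analysis of the clique for the lower bounds of order $1/\delta$. Spectral conditions also appear in performative prediction with several learners (Wang et al., 2023; Mahrous and Di Pietro, 2026). Those conditions govern convergence to a unique stable point under strongly convex losses, whereas our question is which of many outcomes a single learner reaches.

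Chellig et al. (2022) study synchronous best responses for pairwise games on random graphs. Gilboa and Nisan (2022) study the complexity of equilibria in public goods games with non-monotone responses, including the rule of contributing when exactly one neighbour does.

Our upper bounds borrow from monotone contagion. Counting edges in the order of recruitment underlies the result of Morris (2000) that contagion thresholds are at most $1/2$. Coja-Oghlan et al. (2015) use such a count for contagious sets in expanders. Spectral analyses of threshold dynamics on regular expanders appear in Mossel et al. (2014) and Zehmakan (2019). We combine these ideas with a degree-weighted estimate of the first round, and show that the resulting bounds are attained by the non-monotone dynamics itself.

The algebra of rule 90 on finite cycles was developed by Martin et al. (1984). We use their identities to bound the time-averaged density from every nonconstant initial state. Expansion in preferential attachment graphs is studied by Mihail et al. (2006), Rybarczyk and Sulkowska (2025) and McDiarmid et al. (2026). Appendix D proves the small-set estimate in the form we need.

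## 6 DISCUSSION

Whether retraining destroys cooperation depends on both the threshold and the topology. The value $T=1/2$, used in the scale-free simulations of Góis et al., is the largest at which some networks with large groups escape low welfare.

The results have limits. Theorem 3.3 concerns extremal graphs, and does not say that every graph with $\lambda_2\ge2T$ sustains cooperation. The gain in Proposition 3.2 is an average over a periodic orbit, along which predictions need not be accurate. The constant $m_0$ in Theorem 4.1 is large, so the very sparse networks used in those simulations remain outside its scope.

## 7 CONCLUSION

We extended convergence to low welfare from the complete graph to arbitrary networks, with optimal rates. The guarantee that cooperation disappears ends at $\lambda_2=T$, and the guarantee that it stays negligible ends at $\lambda_2=2T$. Finding the least attachment parameter for which extinction occurs on scale-free networks is left open.

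# Supplementary Materials

We write $\mathrm{vol}(S)=\sum_{i\in S}d_i$, and $e(S)$ for the number of edges inside $S$. The set of cooperators in round $t$ is $\mathcal C_t$. The set of agents placed at their threshold by the first prediction is
$$Q=\Big\{i:\sum_{j\in\mathcal N(i)}\hat y_{1,j}=T_i\Big\}.$$

## A THE FIRST ROUND

Let $I=[T/2,(1+T)/2]$. On $I$ the Beta density lies between $\kappa$ and $C$, so $\mathbb P(|\theta-T|\le x)\le Cx$ for all $x>0$. Integrating over level sets gives, for every nonincreasing $f\ge0$,
$$\mathbb E f(|\theta-T|)\le C\int_0^\infty f(x)\,dx. \tag{3}$$

**Lemma A.1.** (Binomial estimates) Let $d\ge1$ and $\mathrm{Bin}(k;d,\theta)=\binom dk\theta^k(1-\theta)^{d-k}$.

a) If $k/d\in I$, then $\mathrm{Bin}(k;d,\theta)\le Cd^{-1/2}e^{-2d(\theta-k/d)^2}$ for all $\theta$.

b) If $k/d\in I$ and $\theta\in I$, then $\mathrm{Bin}(k;d,\theta)\ge\kappa d^{-1/2}e^{-Cd(\theta-k/d)^2}$.

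c) If $|k-Td|\le1$, then $\mathrm{Bin}(k;d,\theta)\le Cd^{-1/2}e^{-d(\theta-T)^2}$ and $\mathbb E\,\mathrm{Bin}(k;d,\theta)\le C/d$.

*Proof.* With $p=k/d$ we have $\mathrm{Bin}(k;d,\theta)=\mathrm{Bin}(k;d,p)\,e^{-d\,\mathrm{KL}(p\|\theta)}$. For $p\in I$, Stirling's formula puts the first factor between $\kappa d^{-1/2}$ and $Cd^{-1/2}$. Parts a) and b) now follow from
$$2(p-\theta)^2\le\mathrm{KL}(p\|\theta)\le\frac{(p-\theta)^2}{\theta(1-\theta)}.$$
In c), bounded values of $d$ are absorbed into $C$. For larger $d$ we have $p\in I$ and $(\theta-T)^2\le2(\theta-p)^2+2/d^2$, so a) gives the first bound. The second follows from (3). ∎

By (1) and part c), $\mathbb P(i\in Q)\le C/d_i$. Therefore
$$\mathbb E\,\mathrm{vol}(Q)\le CN. \tag{4}$$

## B CONVERGENCE TO LOW WELFARE ON ANY GRAPH

### B.1 Confining Cooperation

Starting from $Q$, repeatedly add one agent $i$ that has at least $T_i$ neighbours in the current set. Let $U$ be the set reached when no further agent can be added.

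**Lemma B.1.** (Confinement) Under Assumption 2.2, $\mathcal C_1\subseteq Q$. For $t\ge2$, each $i\in\mathcal C_t$ has at least $T_i$ neighbours in $\mathcal C_1\cup\dots\cup\mathcal C_{t-1}$, and under RRM it has at least $T_i$ neighbours in $\mathcal C_{t-1}$. Every agent that ever cooperates or succeeds belongs to $U$.

*Proof.* By (2) and Assumption 2.2a, $i\in\mathcal C_t$ implies $g(T_i\mid\hat{\boldsymbol y}_t)>0$. For $t=1$ the prediction is binary, so $i\in Q$. For $t\ge2$, at least $T_i$ neighbours of $i$ have a positive prediction. These neighbours have cooperated before, and under RRM they did so in round $t-1$.

Induction on $t$ gives $\mathcal C_t\subseteq U$. An agent $i$ that succeeds has at least $T_i$ cooperating neighbours, so it also lies in $U$. ∎

**Lemma B.2.** (Volume of $U$) Let $\gamma,\eta\in(0,1]$. Suppose $e(S)\le(T-\gamma)\mathrm{vol}(S)$ whenever $\mathrm{vol}(S)\le\eta\,\mathrm{vol}(V)$. Then
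$$\mathrm{vol}(U)\le\frac{2(\mathrm{vol}(Q)+N)}{\gamma\eta}.$$

*Proof.* Put $R=(\mathrm{vol}(Q)+N)/\gamma$. If $2R>\eta\,\mathrm{vol}(V)$, the claim follows from $U\subseteq V$. So assume $2R\le\eta\,\mathrm{vol}(V)$.

Let $S$ be any set occurring in the construction of $U$. Each added agent $i$ brings at least $T_i$ new internal edges, so by (1)
$$e(S)\ge\sum_{i\in S\setminus Q}T_i\ge T\,\mathrm{vol}(S)-\mathrm{vol}(Q)-N .$$
Together with the hypothesis, this shows that $\mathrm{vol}(S)\le2R$ implies $\mathrm{vol}(S)\le R$. The construction starts at volume at most $R$, and each step adds less than $N\le R$. By induction the volume never exceeds $R$. ∎

We also need the standard one-sided mixing inequality (cf. Alon and Chung, 1988). Let $\lambda\ge\max(\lambda_2,0)$, and let $f\in\mathbb R^V$ be supported on $S$. Split $\mathbf D^{1/2}f$ along the top eigenvector $\mathbf D^{1/2}\mathbf 1$ and its orthogonal complement, and then apply Cauchy–Schwarz:
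$$f^\top\mathbf Af\le\lambda f^\top\mathbf Df+\frac{(\sum_id_if_i)^2}{\mathrm{vol}(V)}\le\Big(\lambda+\frac{\mathrm{vol}(S)}{\mathrm{vol}(V)}\Big)f^\top\mathbf Df. \tag{5}$$

### B.2 Proof of Theorem 3.1

*Part 1.* Since $\Psi\ge1/(2\delta)$, we may assume $\delta\ge2/T$ by enlarging $C$. Then $T_i\ge T\delta/2$ for every $i$. If $|Q|<T\delta/2$, Lemma B.1 and induction give $\mathcal C_t=\emptyset$ for all $t\ge2$.

Put $u=N/\delta^{3/2}$. Markov's inequality and Lemma A.1c give
$$\mathbb P\big(|Q|\ge T\delta/2\;\big|\;\theta\big)\le\min\{1,\,Cu\,e^{-\delta(\theta-T)^2}\}.$$
By (3), the failure probability is at most $CJ$, where $J=\int_0^\infty\min\{1,Cue^{-\delta x^2}\}\,dx$. Dropping the minimum gives $J\le Cu/\sqrt\delta=CN/\delta^2$. Splitting the integral at $x_1=\sqrt{\log(2+u)/\delta}$ gives
$$J\le x_1+Cue^{-\delta x_1^2}\int_0^\infty e^{-\delta y^2}dy\le x_1+\frac C{\sqrt\delta}\le Cx_1 .$$
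The failure probability is also at most $1$, so it is at most $C\Psi(N,\delta)$.

*Part 2.* Apply (5) with $f=\mathbf 1_S$ and $\lambda=2T-\varepsilon$. It gives $e(S)\le(T-\varepsilon/4)\mathrm{vol}(S)$ whenever $\mathrm{vol}(S)\le(\varepsilon/2)\mathrm{vol}(V)$. Lemma B.2 and (4) yield
$$\mathbb E\,\mathrm{vol}(U)\le16\,(\mathbb E\,\mathrm{vol}(Q)+N)/\varepsilon^2\le CN/\varepsilon^2. \tag{6}$$
The claims follow from Lemma B.1, since $|w_t|\le|U|/N\le\mathrm{vol}(U)/(\delta N)$ for all $t$.

*Part 3.* We may assume $\delta\ge4/\varepsilon$, so that $T_i\ge(T-\varepsilon/4)d_i$. Because $\lambda_2\le T$, inequality (6) holds with $T$ in place of $\varepsilon$. Since $\mathrm{vol}(V)\ge\delta N$, Markov's inequality gives
$$\mathrm{vol}(U)\le(\varepsilon/4)\mathrm{vol}(V)$$
with probability at least $1-C/(\varepsilon\delta)$. Assume this event, and assume $U\neq\emptyset$, since otherwise nobody ever cooperates.

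By (5), the principal submatrix of $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ on $U$ has largest eigenvalue at most $T-3\varepsilon/4$. This submatrix is symmetric and entrywise nonnegative, so its largest eigenvalue is its operator norm. Lemma B.1 now gives
$$\Big(T-\frac\varepsilon4\Big)\mathrm{vol}(\mathcal C_{t+1})\le\mathbf 1_{\mathcal C_{t+1}}^\top\mathbf A\mathbf 1_{\mathcal C_t}\le\Big(T-\frac{3\varepsilon}4\Big)\sqrt{\mathrm{vol}(\mathcal C_{t+1})\,\mathrm{vol}(\mathcal C_t)} .$$
Thus $\mathrm{vol}(\mathcal C_{t+1})\le(1-\varepsilon/2)^2\,\mathrm{vol}(\mathcal C_t)$, and so $\mathrm{vol}(\mathcal C_t)\le e^{-\varepsilon(t-1)}N^2$. This is less than $1$ for $t>1+(2/\varepsilon)\log N$. ∎

## C NETWORKS THAT SUSTAIN COOPERATION

This appendix uses the standard setting. We take $N\ge C_0\delta$, choosing first $C_0$ and then $\delta_0$ large. The constants $C$ and $\kappa$ do not depend on these choices.

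### C.1 Construction

Let $h=1$ for part 1 of Proposition 3.2 and $h=2$ for part 2. In both cases $hT\le1$.

Choose an integer $d\in[\delta,\delta+C]$ such that $Td$ has fractional part at most $1-T$. Such a $d$ exists: while the fractional part exceeds $1-T$, increasing $d$ by one lowers it by $1-T$. If $T=1/2$, take $d$ even. Put
$$b=\lfloor Td\rfloor,\qquad z=d-hb\ge0 .$$
Then $b<T(d+1)\le b+1$, so every agent of degree $d$ has $T_i=b$.

Let $n$ be the largest even number (if $h=1$) or the largest power of $5$ (if $h=2$) with $nb+z\le N$. For large $C_0$ we have $nb\ge N/10\ge d$. Let $H$ be a perfect matching (if $h=1$) or a cycle (if $h=2$) on $n$ vertices. We build $\mathcal G$ in three steps:

1. Replace each vertex of $H$ by a *block*, which is an independent set of $b$ agents.
2. Join two blocks completely whenever they are adjacent in $H$.
3. Add a *hub* of $z$ agents, each adjacent to every block agent.

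Block agents have degree $d$, and hub agents have degree at least $nb\ge d$. The blocks contain at least half of the population.

If $hT=1$, then $z=0$. Otherwise we make the hub either an independent set or a clique. The corresponding values of $T_i$ for hub agents are $\lceil T(nb+1)\rceil-1$ and $\lceil T(nb+z)\rceil-1$. They differ by $(1-hT)b+\mathcal O(1)$, which lies strictly between $0$ and $b$ for large $\delta$. We choose an option for which the hub's $T_i$ is not a multiple of $b$.

To bound $\lambda_2$, let $f$ sum to zero over the hub. The edges between hub and blocks contribute $0$ to $f^\top\mathbf Af$. The edges inside the hub contribute either $0$ or $-\sum_{\text{hub}}f_i^2$. The blocks induce an $hb$-regular graph, so
$$f^\top\mathbf Af\le hb\sum_{\text{blocks}}f_i^2\le\frac{hb}{d}f^\top\mathbf Df\le hT\,f^\top\mathbf Df .$$
These $f$ form a subspace of codimension at most one. By the Courant–Fischer theorem, $\lambda_2\le hT$.

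Agents in the same block have the same neighbours, so they act alike in every round. Let $X_t(v)\in\{0,1\}$ be the action of block $v$. If the whole hub defects in round $t$, each hub agent has a multiple of $b$ cooperating neighbours, and so defects in round $t+1$. Hence, if the hub defects in round 1, it always defects, and for all $t\ge1$
$$X_{t+1}(v)=1\iff\text{exactly one $H$-neighbour $v'$ of $v$ has }X_t(v')=1. \tag{7}$$

### C.2 Probability of a Seed

**Lemma C.1.** (Seeding) Some hub agent cooperates in round 1 with probability at most $C/N$. Let $\mathcal E$ be the event that the whole hub defects in round 1 and $X_1$ is not constant. Then $\mathbb P(\mathcal E)\ge\kappa\Psi(N,\delta)$.

*Proof.* If the hub is an independent set, its agents act alike, and they cooperate with probability at most $C/(nb)$ by Lemma A.1c. If it is a clique, a hub agent can cooperate only when $\sum_j\hat y_{1,j}$ equals $\lceil T(nb+z)\rceil-1$ or $\lceil T(nb+z)\rceil$. Lemma A.1c applies to both values. This proves the first claim. The same lemma shows that all blocks cooperate in round 1 with probability at most $C/\delta$, since this bound holds for any single block.

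It remains to bound from below the probability that some block cooperates. Put $u=N/\delta^{3/2}$ and
$$x_0=\kappa_1\min\big\{1,\sqrt{\log(2+u)/\delta}\big\},$$
where $\kappa_1>0$ is a small constant. Let $Z$ be the number of hub agents with $\hat y_{1,j}=1$. By Chebyshev's inequality and the lower bound on the Beta density, the event
$$|\theta-T|\le x_0,\qquad|Z-\theta z|\le\sqrt d$$
has probability at least $\kappa x_0$. Condition on any such $\theta$ and $Z$.

Each block then cooperates with probability $q=\mathrm{Bin}(b-Z;hb,\theta)$. Since $d=hb+z$,
$$|b-Z-\theta hb|\le|b-\theta d|+|Z-\theta z|\le x_0d+1+\sqrt d .$$
For small $\kappa_1$ and large $\delta$, both $\theta$ and $(b-Z)/(hb)$ therefore lie in $I$. Lemma A.1b gives
$$q\ge\kappa\,\delta^{-1/2}e^{-C\delta x_0^2}\ge\frac{\kappa}{(2+u)\sqrt\delta},$$
where we choose $\kappa_1$ so that $C\kappa_1^2\le1$.

The graph $H$ has $\lfloor n/3\rfloor\ge\kappa u\sqrt\delta$ vertices with pairwise disjoint neighbourhoods. Given $\theta$ and $Z$, their blocks act independently. At least one of them cooperates with probability at least $1-e^{-\kappa u/(2+u)}$, which is at least a constant times $\min\{1,u\}$.

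Considering $u<1$ and $u\ge1$ separately shows that $x_0\min\{1,u\}\ge\kappa\Psi$. Hence $\mathbb P(\mathcal E)\ge\kappa\Psi-C/\delta$. Finally, $\Psi\ge C_0/\delta$ when $N\ge C_0\delta$ and $\delta\ge2C_0^2$. For large $C_0$ the subtracted term is at most half of the first. ∎

### C.3 Long-Run Behaviour

Suppose $h=1$. By (7), on $\mathcal E$ a cooperating block makes its partner cooperate in the next round. So $k_t>0$ for all $t$, which proves part 1 of Proposition 3.2.

Now suppose $h=2$. On $\mathcal E$, equation (7) reads $X_{t+1}=LX_t$ over $\mathbb F_2$, where $L=\sigma+\sigma^{-1}$ and $(\sigma X)(v)=X(v+1)$ for $v\in\mathbb Z_n$. Let $|X|$ be the number of ones in $X$. Let $\mathrm{maj}(X)$ be the number of $v$ for which at least two of $X(v-1),X(v),X(v+1)$ equal one.

**Lemma C.2.** (Time averages of rule 90) Let $n\ge5$ be a power of $5$, and let $X_1$ be nonconstant. The long-run averages of $|X_t|$ and $\mathrm{maj}(X_t)$ are equal, and are at least $n/10$.

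*Proof.* Because $n$ is odd, the kernel of $L$ consists of the two constant vectors. The image of $L$ lies in the space $\mathcal H$ of even-weight vectors, which does not contain the all-one vector. So $L$ permutes $\mathcal H$, and $(X_t)_{t\ge2}$ is a periodic orbit of nonzero vectors in $\mathcal H$. Write $\langle\cdot\rangle$ for the average over $Y$ in this orbit.

*Invariance.* In characteristic two, $L^{2^j}=\sigma^{2^j}+\sigma^{-2^j}$. The number $2$ is a primitive root modulo $25$, and hence modulo every power of $5$. So for each unit $a$ of $\mathbb Z_n$ there is a $j\ge0$ with $2^{j+1}\equiv a$, and then
$$1+\sigma^a=\sigma^{2^j}L^{2^j}.$$
In particular, $1+\sigma^a$ is invertible on $\mathcal H$. Shifts preserve weight and commute with $L$, and $L$ permutes the orbit. Therefore, for any product $\Gamma$ of the operators $1+\sigma^a$ and their inverses on $\mathcal H$,
$$\langle|\Gamma Y|\rangle=\langle|Y|\rangle. \tag{8}$$

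*Density.* Fix a nonzero $Y\in\mathcal H$ of weight $\omega$. Draw a unit $a$ uniformly and put $X=(1+\sigma^a)^{-1}Y$. Arrange the sites in the cyclic order $0,a,2a,\dots$. Since $X(v)+X(v+a)=Y(v)$, the vector $X$ changes value exactly $\omega$ times in this order. Its ones therefore form $\omega/2$ maximal runs.

A run $p+a,\dots,p+\ell a$, with $1\le\ell<n$, determines the ordered pair $(p,p')=(p,p+\ell a)$ of distinct points in the support of $Y$. Distinct runs give distinct pairs, and $(p'-p)a^{-1}\equiv\ell \pmod n$.

For a fixed pair put $\nu=\gcd(p'-p,n)<n$. The residue $(p'-p)a^{-1}$ is uniform on the $4n/(5\nu)$ residues whose gcd with $n$ is $\nu$. At most $x/\nu$ of these lie in $[1,x]$. Summing over pairs, the expected number of runs of length at most $x$ is at most $5\omega^2x/(4n)$. Thus
$$\mathbb E_a|X|=\int_0^\infty\mathbb E_a\#\{\text{runs longer than }x\}\,dx\ge\int_0^{2n/(5\omega)}\Big(\frac\omega2-\frac{5\omega^2x}{4n}\Big)dx=\frac n{10}.$$
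Averaging over $Y$ in the orbit and using (8) gives $\langle|Y|\rangle\ge n/10$.

*Majorities.* The integer sum of three bits equals their parity plus twice their majority. Summing over consecutive triples gives
$$3|Y|=|(1+\sigma+\sigma^2)Y|+2\,\mathrm{maj}(Y).$$
On $\mathcal H$ we have $1+\sigma+\sigma^2=(1+\sigma^3)(1+\sigma)^{-1}$, and both $1$ and $3$ are units. By (8), $\langle\mathrm{maj}(Y)\rangle=\langle|Y|\rangle$. ∎

On $\mathcal E$, the group of an agent in block $v$ contains $b\,(X_t(v-1)+X_t(v+1))+X_t(v)$ cooperators, where the sum is now over the integers. This exceeds $b$ exactly when at least two of the three bits equal one. So $s_t\ge b\,\mathrm{maj}(X_t)$ and $k_t=b|X_t|$. Lemma C.2 gives
$$W\ge(r-c)\,\frac{nb}{10(nb+z)}\ge\frac{r-c}{20}.$$
If the hub defects in round 1 and $X_1$ is constant, then $X_2=0$ and $W=0$. So $W<0$ requires a hub agent to cooperate in round 1. Lemma C.1 now gives both bounds in part 2.

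For $T=1/2$ there is no hub, and the graph is $d$-regular. Given $\theta\in(0,1)$, there are $\lfloor n/3\rfloor$ blocks that cooperate independently in round 1, each with a probability in $(0,1)$ that does not depend on $n$. By dominated convergence, $\mathbb P(\mathcal E)\to1$ as $N\to\infty$. This completes the proof of Proposition 3.2. ∎

### C.4 Proof of Theorem 3.3

Here $N\ge\delta+2$ is arbitrary.

*Upper bounds.* The bounds of order $\Psi$ follow from part 1 of Theorem 3.1, since $W\le1$ and $W=0$ when cooperation dies out. The bounds of order $1/\delta$ follow from part 3 with $\varepsilon=T-\lambda$, and from part 2 with $\varepsilon=\min\{T,2T-\lambda\}$.

*Lower bounds of order $1/\delta$.* Take a clique of odd size $M\in\{\delta+1,\delta+2\}$, which has $\lambda_2<0$. Put $K=\lceil TM\rceil\ge2$. As Góis et al. observed, a predicted count of $K$ reproduces itself, a count of $K-1$ leads to $M-K+1$, and any other count leads to $0$.

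Since $M$ is odd, $M-K+1\ne K-1$. Every trajectory therefore ends either at $0$, where $W=0$, or at $K$, where $W\ge r-c$. Integrating Lemma A.1b over $|\theta-K/M|\le M^{-1/2}$ shows that the first predicted count is $K$ with probability at least $\kappa/\delta$. Both maxima are thus $\Omega(1/\delta)$ for every $\lambda\ge0$.

*Lower bounds of order $\Psi$.* Let $C_1\ge C_0$ be a large constant, which may depend on $r-c$. If $N\le C_1\delta$, then $\Psi\le C_1/\delta$ and the clique suffices. Otherwise, for $\lambda\ge T$, part 1 of Proposition 3.2 gives the bound on survival. For $\lambda\ge2T$ we necessarily have $T\le1/2$, and part 2 with $W\ge-1$ gives
$$\mathbb E\,W\ge\kappa(r-c)\Psi/20-C/N .$$
Since $1/N\le2\Psi/C_1$, this is $\Omega(\Psi)$ for large $C_1$. ∎

## D CONVERGENCE ON SCALE-FREE NETWORKS

The graph $\mathcal G_t$ has total volume $2mt$, and all its degrees lie between $m$ and $t-1$. So after vertex $t+1$ has made $j<m$ picks, the vertices still available have total degree between $(2m-j)t$ and $2mt$. Unless stated otherwise, volumes refer to $\mathcal G_N$. We may assume that $N$ is large in terms of $m$.

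### D.1 Small Sets Span Few Edges

**Lemma D.1.** (Small-set expansion) Let $\gamma\in(0,1)$, $\eta=e^{-128/\gamma}$ and $m\ge256/\gamma$. With probability $1-\mathcal O(1/N)$, every $S$ with $\mathrm{vol}(S)\le\eta\,\mathrm{vol}(V)$ satisfies $e(S)\le\gamma\,\mathrm{vol}(S)$.

*Proof.* Fix an integer $v$ with $m\le v\le2\eta mN$. Put
$$\rho=\frac v{2mN},\qquad\ell=\log\frac1\rho\ge\frac{128}\gamma,\qquad t_0=\lceil\sqrt\rho\,N\rceil .$$
For large $N$ we have $2m+1\le t_0\le2\sqrt\rho N\le\rho^{1/4}N$. In particular, $\sum_{t=t_0}^{N-1}1/t\ge\ell/4$.

Fix $S\subseteq\{1,\dots,N\}$ with $|S|\le v/m$, and put $S_0=S\cap\{1,\dots,t_0\}$. Call an edge inside $S$ *early* if it lies inside $S_0$, and *late* otherwise. If $\mathrm{vol}(S)=v$ and $e(S)>\gamma v$, then one of the two kinds has more than $\gamma v/2$ edges. We bound the probability of each case.

*Late edges.* The vertices of $S\setminus S_0$ make at most $v$ picks. Mark such a pick, made by vertex $t+1$, if it lands in $S$ and the volume of $S\cap\{1,\dots,t\}$ in $\mathcal G_t$ is at most $v$. Given the past, each pick is marked with probability at most $v/(mt_0)\le2\sqrt\rho\le e^{-\ell/4}$. When $\mathrm{vol}(S)=v$, every late edge is marked. A union bound over sets of picks bounds this case by
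$$2^ve^{-\gamma v\ell/8}\le e^{-\gamma v\ell/64}.$$

*Early edges.* Condition on $\mathcal G_{t_0}$, and let $v_0$ be the volume of $S_0$ in it. In this case $v_0>\gamma v$. Call a later pick a *hit* if it lands in $S_0$, and let $Y$ be the total number of hits. If $\mathrm{vol}(S)=v$, then $Y\le v$. We show that this is unlikely.

Consider a pick by vertex $t+1$, where $t\ge t_0$, and put $p_t=v_0/(4mt)$. Call the pick *blocked* if the vertices of $S_0$ already picked by $t+1$ have volume more than $v_0/2$ in $\mathcal G_{t_0}$. An unblocked pick is a hit with conditional probability at least $p_t$.

Give a blocked pick the score $p_t$. Give an unblocked pick the score $1$ if it is a hit and $0$ otherwise. In both cases
$$\mathbb E[e^{-\text{score}}\mid\text{past}]\le e^{-p_t/2}.$$
Degrees in $\mathcal G_{t_0}$ are less than $t$. So if vertex $t+1$ has a blocked pick, it has already made more than $v_0/(2t)\ge mp_t$ hits. The total score of each vertex is therefore at most twice its number of hits. It follows that
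$$\mathbb E[e^{-2Y}\mid\mathcal G_{t_0}]\le\exp\Big(-\sum_{t=t_0}^{N-1}\frac{mp_t}2\Big)\le e^{-v_0\ell/32}.$$
By Markov's inequality, this case has probability at most $e^{2v-\gamma v\ell/32}\le e^{-\gamma v\ell/64}$.

*Union bound.* A set of volume $v$ has at most $v/m=2\rho N$ vertices. The number of sets of at most that size is at most
$$\big(e/(2\rho)\big)^{v/m}\le e^{2v\ell/m}\le e^{\gamma v\ell/128}.$$
So some set of volume $v$ violates the claim with probability at most $2e^{-\gamma v\ell/128}$. The quantity $v\ell=v\log(2mN/v)$ increases with $v$ on our range, so it is at least $m\log(2N)$. Each of the at most $2mN$ values of $v$ thus contributes at most $2(2N)^{-2}$. ∎

### D.2 Few Agents Start at the Threshold

**Lemma D.2.** (Volume of $Q$) Let $m$ be sufficiently large in terms of $T$. For every $\theta\in[0,1]$, with probability $1-\mathcal O(1/N)$ we have $\mathrm{vol}(Q)\le C\,\mathrm{vol}(V)/\sqrt m$, where $C$ depends only on $T$.

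*Proof.* We first bound the maximum degree $\Delta$. A vertex of degree $d$ in $\mathcal G_t$ is picked by $t+1$ with probability at most
$$\frac dt\sum_{j=0}^{m-1}\frac1{2m-j}\le\frac{d\log2}t\le\frac{0.7\,d}t .$$
Being picked multiplies $d(d+1)\cdots(d+9)$ by $1+10/d$. The expectation of this product thus grows by a factor of at most $1+7/t\le(1+1/t)^7$ per step. Hence $\mathbb E\,d_i^{10}\le(2m+9)^{10}N^7$ for every $i$. Markov's inequality and a union bound give $\mathbb P(\Delta>N^{0.9})=\mathcal O(1/N)$.

Fix a graph with $\Delta\le N^{0.9}$. The strictly lower triangular part of $\mathbf A$ has row sums at most $2m$ and column sums at most $\Delta$, so its operator norm is at most $\sqrt{2m\Delta}$. Therefore $\|\mathbf A\|^2\le8m\Delta$.

Put $n_i=\sum_{j\in\mathcal N(i)}\hat y_{1,j}$ and
$$F=\sum_id_i\max\Big\{0,\ 1-\sqrt{m/d_i}\;|n_i-T_i|\Big\}\ \ge\ \mathrm{vol}(Q).$$
The $i$-th term is nonzero for at most $3\sqrt{d_i/m}$ values of $n_i$. Each such value satisfies $|n_i/d_i-T|\le2/m$, so it has probability at most $C/\sqrt{d_i}$ by Lemma A.1a. Hence $\mathbb EF\le C\,\mathrm{vol}(V)/\sqrt m$.

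Changing $\hat y_{1,j}$ changes $F$ by at most $\xi_j=\sum_{i\in\mathcal N(j)}\sqrt{md_i}$, and
$$\sum_j\xi_j^2\le m\|\mathbf A\|^2\,\mathrm{vol}(V)\le16m^3\Delta N .$$
The bounded differences inequality (McDiarmid, 1989) gives $\mathbb P(F\ge\mathbb EF+x)\le\exp(-2x^2/\sum_j\xi_j^2)$. With $x=\mathrm{vol}(V)/\sqrt m$, this is at most $\exp(-N^{0.1}/(2m^2))=\mathcal O(1/N)$. ∎

### D.3 Proof of Theorem 4.1

Apply Lemma D.1 with $\gamma=T/8$, so that $\eta$ depends only on $T$. With probability $1-\mathcal O(1/N)$, its conclusion and that of Lemma D.2 both hold. Assume they do. Lemma B.2, applied with $T/2$ in place of $\gamma$, gives
$$\mathrm{vol}(U)\le\frac4{T\eta}\Big(\frac C{\sqrt m}+\frac1{2m}\Big)\mathrm{vol}(V)\le\eta\,\mathrm{vol}(V)$$
once $m$ is large in terms of $T$.

Take also $m\ge4/T$, so that $T_i\ge3Td_i/4$. By Lemma B.1, and Lemma D.1 applied to $\mathcal C_t\cup\mathcal C_{t+1}\subseteq U$,
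$$\frac{3T}4\mathrm{vol}(\mathcal C_{t+1})\le\mathbf 1_{\mathcal C_{t+1}}^\top\mathbf A\mathbf 1_{\mathcal C_t}\le2e(\mathcal C_t\cup\mathcal C_{t+1})\le\frac T4\big(\mathrm{vol}(\mathcal C_t)+\mathrm{vol}(\mathcal C_{t+1})\big).$$
Hence $\mathrm{vol}(\mathcal C_{t+1})\le\mathrm{vol}(\mathcal C_t)/2$. Since $\mathrm{vol}(\mathcal C_1)\le2mN$, the set $\mathcal C_t$ is empty for all $t>1+\log_2(2mN)$. ∎
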